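# The Price of Perfect Classification for BDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for learning binary decision diagrams (BDDs) either classify all training examples correctly or tolerate $t$ errors [Komusiewicz et al., ICML 2025]. We ask how far apart the two optimal sizes can be. Consider two-class data with $n$ examples whose classes can be separated by $c$ cuts. Suppose that $t\le n/2$ and that $t/c$ grows faster than every power of $\log n$. We show that every BDD with $t$ errors can then be made perfect, in expected polynomial time, by adding
$$(1+o(1))\,\frac{nH(t/n)}{\log(t/c)}$$
vertices, where $H$ is the binary entropy. For $c\ge\log(n+1)$ this is optimal in the worst case, including the leading constant. The bound fails for decision trees and for ordered BDDs.

The exact constant also determines how minimum-size perfect BDDs overfit. Suppose that the domain has $n^{o(1)}$ possible cuts, and that the labels come from a BDD of size $o(n/\log n)$ and are flipped independently with a fixed probability $\eta\in(0,1/2)$. Then, with high probability, every minimum-size perfect BDD has test error $2\eta(1-\eta)+o(1)$.

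## 1. Introduction

A binary decision diagram (BDD) classifies an example by routing it through a directed acyclic graph of threshold tests, called cuts. Since paths may merge, a BDD can be much smaller than a decision tree for the same data. This has motivated solvers for optimal BDDs (Hu et al., 2022; Florio et al., 2023) and parameterized algorithms (Ordyniak et al., 2024; Komusiewicz et al., 2025).

Three quantities appear in the work of Komusiewicz et al. (2025). Their algorithm `WitBDD` computes the size of a smallest *perfect* BDD, one without training errors. An extension computes the size of a smallest BDD with at most $t$ errors. Their implementation starts from the pair lower bound of Staus et al. (2025), which rests on the least number $\kappa$ of cuts that separate all pairs of examples from different classes. We study how these three quantities are related: *how many vertices does it cost to remove the last $t$ errors?*

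There are two immediate bounds. Each error can be intercepted by a path of $\kappa$ vertices, and any $n$ examples have a perfect decision tree of size at most $n-1$. For decision trees, $\min\{t\kappa,n\}$ can be the right order of magnitude. For BDDs, a better bound is classical when the data is a complete truth table on $c$ binary features. The worst-case size is then $(1+o(1))2^c/c$ (Lee, 1959; Breitbart et al., 1995). We know of no corresponding result for BDDs on arbitrary data.

Such results do exist for other models. Any labeling of $n$ points of $\{0,1\}^c$ has a Boolean circuit with $(1+o(1))n/\log n+\mathcal O(c)$ gates (Sholomov, 1969; Andreev, 1989). A labeling with $t$ ones has a program of length $nH(t/n)+\mathcal O(\log(nc))$ (Manoj & Srebro, 2023). It also has a threshold network with $(1+o(1))\log\binom nt+c^{\mathcal O(1)}$ weights (Harel et al., 2024). These models can store intermediate results cheaply, whereas the only memory of a BDD is its current vertex. For instance, the usual first step of hashing the examples into $n/\log n$ buckets would cost $c$ vertices per bucket.

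**Problem statement.** For a two-class data set, let $\mathsf{opt}$ be the minimum size of a perfect BDD. We study the following quantity.

> PRICE OF PERFECT CLASSIFICATION
> $\mathsf{price}(n,t,c)$ is the maximum of $\mathsf{opt}-\mathsf{size}(B)$ over all two-class data sets with at most $n$ examples and $\kappa\le c$, and all BDDs $B$ that make at most $t$ errors on them.

The number of features and their domain sizes are unrestricted.

**Methods.** We split the data into small *fragments* and send each fragment to a member of a shared library of random BDDs that happens to classify it correctly. Shared libraries go back to Shannon (1949) and Lupanov (1958), and Manoj & Srebro (2023) likewise select a fitting biased random function.

The main difficulty is to reach the fragments with only $1+o(1)$ vertices each, even when every cut splits the data very unevenly. We do this by a binary search for the first cut on which an example differs from a reference vector. The BDD forgets the reference vector during each step and recovers it afterwards, so that many reference vectors can share the same vertices. Related searches occur in string data structures (Ferragina & Grossi, 1999; Belazzougui et al., 2009). For small $t/n$ we add a cascade of filters, as in Bloomier filters (Chazelle et al., 2004). The lower bound counts separately on disjoint blocks of features, following Nechiporuk (1966).

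**Results.** Our main result (Theorems 3.3 and 4.2) is that
$$\mathsf{price}(n,t,c)=(1+o(1))\,\frac{nH(t/n)}{\log(t/c)}$$
whenever $t\le n/2$, $t/c\ge(\log n)^{\omega(1)}$, and $c\ge\log(n+1)$. The last condition is needed only for the lower bound. Thus $\kappa$, so far used as a lower bound, also controls an upper bound on $\mathsf{opt}$.

Taking $t=\lfloor n/2\rfloor$ under the same conditions shows that the largest possible value of $\mathsf{opt}$ is $(1+o(1))n/\log(n/c)$ (Corollary 4.3). This extends the classical bound from truth tables to data with almost as many cuts as examples. The denominator differs from the $\log n$ known for circuits.

The saving depends both on merging paths and on dropping the order restriction. Decision trees may need $\Omega(n)$ vertices where BDDs need $\mathcal O(n^{2/3})$ (Proposition 4.4). Ordered BDDs may need $\Omega(n)$ vertices on $\mathcal O(\sqrt n)$ binary features (Proposition 4.5).

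Finally, we combine the upper bound with an argument of Manoj & Srebro (2023) to analyze the output of exact algorithms such as `WitBDD` on noisy data. Under the assumptions in the abstract, its test error tends to $2\eta(1-\eta)$ (Theorem 5.1). This is also the classical limit for the nearest-neighbor rule (Cover & Hart, 1967).

No result uses a complexity assumption. The proofs of statements marked (★) are in the appendix.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2, and $H(p)=-p\log p-(1-p)\log(1-p)$. For $1\le t\le n/2$ we have $nH(t/n)\ge t\log(n/t)\ge t$.

A *data set* $(E,\lambda)$ consists of a finite set $E\subseteq\mathbb R^d$ of *examples* and a labeling $\lambda\colon E\to\{0,1\}$. A *cut* $(i,h)$ tests whether $e[i]\le h$. A set of cuts *separates the classes* if any two examples with different labels are on different sides of one of the cuts. The minimum size of such a set is $\kappa$.

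A *BDD* is a rooted directed acyclic graph. Each *split vertex* has a cut and one outgoing arc for each outcome, and each *leaf* has a class. The *size* is the number of split vertices. An example is *dirty* if it reaches a leaf of the wrong class, and a BDD is *perfect* if no example is dirty. The cuts of a perfect BDD separate the classes, so $\kappa\le\mathsf{opt}$. We permit arbitrary thresholds, parallel arcs, unreachable vertices, and several leaves per class. None of this affects $\mathsf{opt}$.

A *decision tree* is a BDD whose graph is a tree. A binary feature has a single cut, and a BDD on binary features is *ordered* (an OBDD) if all its paths test features according to one fixed order.

A *diagram* is a BDD whose leaves, called *exits*, carry arbitrary names. *Connecting* an exit to another diagram means redirecting its incoming arcs to the root of that diagram. This adds no split vertex. We use two kinds of diagrams on vectors $x\in\{0,1\}^c$.

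*Pruned trees.* Let $\mathcal L$ be a nonempty set of leaves of a decision tree $T$. Keep only the paths to $\mathcal L$ and suppress vertices with one child. The resulting tree $T[\mathcal L]$ has size $|\mathcal L|-1$. A vector that reaches a leaf of $\mathcal L$ in $T$ reaches the same leaf in $T[\mathcal L]$.

*Hashes.* For $V\subseteq[c]$, a *random $q$-hash on $V$* is the map $x\mapsto\sum_{i\in V}a_ix[i]\bmod q$ with independent uniform $a_i\in\mathbb Z_q$. A diagram of size at most $q|V|$ with $q$ exits computes it by tracking the partial sum. Two vectors that differ on $V$ collide with probability $1/q$, because their difference has an entry $\pm1$ in $V$.

## 3. Making a BDD Perfect

Throughout this section, fix a data set with at most $n$ examples, where $n\ge2$, and a list of $c\le n$ cuts that separate the classes. The *vector* of an example is the element of $\{0,1\}^c$ that records the outcomes of these cuts. Let $U$ be the set of all these vectors. Then $|U|\le n$, and $\lambda$ is well defined on $U$. Put
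$$\nu=\lceil\log n\rceil+1\qquad\text{and}\qquad z=\nu^3 .$$
In particular, $z\ge2\nu^2$.

We begin with a simple construction that loses logarithmic factors.

**Lemma 3.1.** *Let $T$ be a decision tree with $\ell$ leaves, let $y_L\in\{0,1\}^c$ for each leaf $L$, and let $V\subseteq[c]$. There is a diagram of size at most $2\nu(|V|+\ell)$ with the following property. Each $x\in U$ whose leaf in $T$ is $L$ reaches the exit $(L,=)$ if $x$ and $y_L$ agree on $V$, and the exit $(L,\ne)$ otherwise.*

*Proof.* Draw $\nu$ independent random 2-hashes on $V$. If $x$ differs from its vector $y_L$ on $V$, then all hashes miss this with probability $2^{-\nu}\le1/(2n)$. Hence, with probability at least $1/2$, no difference is missed for any $x\in U$. Fix such hashes.

The diagram has one round per hash. A round computes the hash and then runs a separate copy of $T$ for each of its two values. At leaf $L$ of a copy, the diagram exits to $(L,\ne)$ if the value differs from the hash of $y_L$. Otherwise it starts the next round or, after the last round, exits to $(L,=)$. Each round has size at most $2|V|+2(\ell-1)$. $\square$

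**Corollary 3.2.** *Let $Y\subseteq U$. By adding at most $2\nu(c+|Y|)$ vertices to a BDD, we can prescribe its output on each vector of $Y$ and leave it unchanged on all examples whose vector is not in $Y$. In particular, $\mathsf{price}(n,t,c)\le2\nu(c+t)$.*

*Proof.* Assume $Y\ne\emptyset$ and take a tree with $|Y|$ leaves in which each leaf $L$ receives exactly one vector $y_L\in Y$. Apply Lemma 3.1 with $V=[c]$. Connect each exit $(L,=)$ to the prescribed class and each exit $(L,\ne)$ to the given BDD. For the last claim, let $Y$ consist of the vectors of the dirty examples. $\square$

### 3.1. An Asymptotically Optimal Construction

**Theorem 3.3.** *For every $\varepsilon>0$ there is a $K$ such that the following holds for $n\ge K$, $c\ge1$, and $c\log^Kn\le t\le n/2$. If a BDD $B$ makes at most $t$ errors on a two-class data set with at most $n$ examples and $\kappa\le c$, then there is a perfect BDD of size at most*
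$$\mathsf{size}(B)+(1+\varepsilon)\,\frac{nH(t/n)}{\log(t/c)} .$$
*Given $B$, such a BDD can be computed in expected polynomial time.*

The main ingredient is a way to store about $r$ bits of label information per vertex. For $X\subseteq U$, a function $f\colon X\to\{0,1\}$, and a *bias* $p\in(0,1)$, define the *weight* of $x\in X$ by
$$w(x)=\begin{cases}\log(1/p)&\text{if }f(x)=1,\\ \log(1/(1-p))&\text{if }f(x)=0.\end{cases}$$
The weight of a set is the sum of the weights of its elements. Independent random labels that equal 1 with probability $p$ thus agree with $f$ on a set $F$ with probability $2^{-w(F)}$.

**Lemma 3.4.** *For all $\varepsilon\in(0,1]$ and $p_0\in(0,1/2]$ there is a $K_0$ such that the following holds. For every $r\ge K_0\log\nu$, bias $p\in[p_0,1-p_0]$, set $X\subseteq U$, and function $f\colon X\to\{0,1\}$, there is a random BDD that*

1. *always agrees with $f$ on $X$,*
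2. *outputs 1 on each fixed $u\in U\setminus X$ with probability at most $p+1/z$, and*
3. *has expected size at most*
$$\frac{w(X)}r+\frac{16|X|}{\nu^2}+z^{17}\,2^{(1+2\varepsilon)r}\,c. \tag{1}$$

We first derive the theorem and then prove the lemma in Sections 3.2 and 3.3.

*Proof of Theorem 3.3.* It suffices to obtain the factor $1+\mathcal O(\varepsilon)$ for $\varepsilon\le1/10$. Repeating cuts if necessary, fix a list of exactly $c$ cuts that separate the classes. Put
$$p_0=2^{-1/\varepsilon},\qquad\Lambda=\log(t/c),\qquad r=\lfloor(1-3\varepsilon)\Lambda\rfloor .$$
Since $\Lambda\ge K\log\log n$, for large $K$ we have $K_0\log\nu\le r\le\nu$ and $r\ge(1-4\varepsilon)\Lambda$. Moreover, $(1+2\varepsilon)r\le(1-\varepsilon)\Lambda$. For large $K$, the last term of (1) is therefore at most
$$\nu^{51}\,t\,(t/c)^{-\varepsilon}\le t/\nu^2 .$$
We construct a perfect BDD by adding at most $(1+\mathcal O(\varepsilon))\,nH(t/n)/r$ vertices in expectation.

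*Case 1: $t/n\ge p_0$.* For $i\in\{0,1\}$, let $X^i$ be the set of vectors of the examples that $B$ assigns to class $i$. Apply Lemma 3.4 with $f=\lambda$ to $X^0$ with bias $t/n$, and to $X^1$ with bias $1-t/n$. Connect the leaves of $B$ with class $i$ to the BDD for $X^i$. The result is perfect.

Each pair $(i,x)$ with $x\in X^i$ can be charged to a different example. Its weight is $\log(n/t)$ if that example is dirty, and $\log(n/(n-t))\le\log(n/t)$ otherwise. Hence $|X^0|+|X^1|\le n$, and the total weight is at most $nH(t/n)$. The expected number of new vertices is at most
$$\frac{nH(t/n)}r+\frac{17n}{\nu^2}.$$
The first term is at least $t/\nu\ge p_0n/\nu$. For large $n$, the second term is thus at most $\varepsilon$ times the first.

*Case 2: $t/n<p_0$.* Let $Y$ be the set of vectors of the dirty examples, and let $j=\lceil\log(n/t)\rceil\le\nu$. Draw $j$ independent BDDs from Lemma 3.4 with $X=Y$, $f\equiv1$, and bias $1/2$. We call them *filters*. Let $X'\subseteq U$ be the set of vectors on which all filters output 1. Then $Y\subseteq X'$ and
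$$\mathbb E|X'|\le t+n\left(\tfrac12+\tfrac1z\right)^j\le t+t\left(1+\tfrac2z\right)^\nu\le3t .$$
Draw one more BDD from Lemma 3.4, for the set $X'$ with $f=\lambda$ and bias $1/2$.

Run the filters in sequence. If one of them outputs 0, continue with $B$. If all output 1, continue with the BDD for $X'$. No dirty example is sent to $B$, so the result is perfect. All weights equal 1, and hence the expected number of new vertices is at most
$$(j+3)\left(\frac tr+\frac{17t}{\nu^2}\right)\le(j+3)\left(1+\frac{17}\nu\right)\frac tr .$$
Since $\log(n/t)>1/\varepsilon$, we have $j+3\le(1+4\varepsilon)\log(n/t)$. The claimed bound follows from $t\log(n/t)\le nH(t/n)$.

*Running time.* The greedy SET COVER algorithm finds at most $c(1+2\ln n)$ cuts that separate the classes. Using these decreases $\Lambda$ by $\mathcal O(\log\log n)$, which is absorbed by increasing $K$. The random choices that we fix in Lemmas 3.1 and 3.5 succeed with probability at least $1/z$ and can be checked in polynomial time. All other steps take polynomial time. By Markov's inequality, the number of new vertices is within a factor $1+\varepsilon$ of our bound on its expectation with probability at least $\varepsilon/2$. We repeat the construction until this happens. $\square$

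### 3.2. Routing the Examples

We next divide $X$ into parts of polylogarithmic size. It is essential that a plain decision tree can recognize a part again, and that its vectors can be told apart by reading few coordinates on average.

**Lemma 3.5.** *For every $X\subseteq U$ there are a decision tree $T$, a diagram $R$, a set $X_0\subseteq X$, and a set $V_\alpha\subseteq[c]$ for each exit $\alpha$ of $R$, such that*
$$\mathsf{size}(R)\le2|X|/z+2z^3c,\qquad|X_0|\le|X|/z,\qquad\sum_\alpha|V_\alpha|\le z^3c,$$
*and the following holds. Group the vectors of $X\setminus X_0$ by their exit in $R$ and their leaf in $T$, and call the nonempty groups parts. Then*

1. *there are at most $2|X|/z+1$ parts, and*
2. *each part at exit $\alpha$ has at most $z^4$ vectors, and any two of them differ on $V_\alpha$.*

*Proof.* **The tree.** Start with a single leaf, and identify each leaf with the set of vectors of $X$ that reach it. While some coordinate divides some leaf into two sets of at least $z$ vectors each, split that leaf. The resulting tree $T$ has size at most $|X|/z$.

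For each leaf $L$, let $y_L$ be the coordinate-wise majority of $L$. In each coordinate, fewer than $z$ vectors of $L$ differ from $y_L$. For $x\in L$, let $\pi(x)$ be the first coordinate in which $x$ differs from $y_L$, and put $\pi(x)=c$ if $x=y_L$. We obtain two properties.

- (P1) At most $z$ vectors of $L$ have the same value of $\pi$.
- (P2) If $x,x'\in L$ and $\pi(x)<\pi(x')$, then $x$ and $x'$ differ in coordinate $\pi(x)$.

**The exceptional set.** Draw a random $z^2$-hash $g$ on $[c]$. Let $X_0$ consist of the vectors that share their leaf, their value of $\pi$, and their value of $g$ with another vector of $X$. By (P1), $\mathbb E|X_0|\le|X|(z-1)/z^2$. So $|X_0|\le|X|/z$ holds with probability at least $1/z$. Fix such a hash $g$.

**The search.** Halve $[c]$ recursively into intervals until only singletons remain. This hierarchy has at most $\nu$ levels, so its intervals have total length at most $\nu c$.

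Call a pair $(L,I)$ of a leaf and an interval *active* if more than $z^4$ vectors $x\in L$ satisfy $\pi(x)\in I$. Each level has at most $|X|/z^4$ active pairs, so there are at most $\nu|X|/z^4$ in total. By (P1), no singleton is in an active pair.

For each $a\in\mathbb Z_{z^2}$ and each interval $I$ that is in an active pair, create a diagram $C_{a,I}$ by Lemma 3.1. Use the tree $T[\{L:(L,I)\text{ is active}\}]$ and the vectors $y_L$, and let $V$ be the left half of $I$. With the exit $(L,\ne)$ associate the left half $J$ of $I$, and with the exit $(L,=)$ the right half $J$. If $(L,J)$ is active, connect the exit to $C_{a,J}$. Otherwise, connect it to an exit of $R$ named $(a,J)$, and put $V_{(a,J)}=J$.

The diagram $R$ starts with $T$. The leaves with at most $z^4$ vectors lead to a common exit $\alpha_0$ with $V_{\alpha_0}=[c]$. All other leaves lead to one diagram that computes $g(x)$ and continues with $C_{g(x),[c]}$.

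**Correctness.** We claim that whenever $x\in L$ enters $C_{a,I}$, we have $g(x)=a$, the pair $(L,I)$ is active, and $\pi(x)\in I$. This holds for $I=[c]$. If it holds for $I$, then the pruned tree finds the correct leaf $L$. Moreover, $x$ differs from $y_L$ on the left half of $I$ exactly if $\pi(x)$ lies in that half. Hence the selected half $J$ contains $\pi(x)$, which proves the claim.

Now consider a part with exit $(a,J)$ and leaf $L$. Its vectors have hash value $a$, and their values of $\pi$ lie in $J$. The pair $(L,J)$ is not active, so the part has at most $z^4$ vectors. Since the part avoids $X_0$, its values of $\pi$ are distinct. By (P2), its vectors differ pairwise on $J$. For parts at $\alpha_0$, Item 2 is immediate.

**Counting.** The size of $R$ is at most
$$\frac{|X|}z+z^2c+z^2\cdot2\nu\left(\nu c+\frac{\nu|X|}{z^4}\right)\le\frac{2|X|}z+2z^3c .$$
Also, $\sum_\alpha|V_\alpha|\le c+z^2\nu c\le z^3c$. There are at most $|X|/z+1$ parts at $\alpha_0$. Every other part is determined by a hash value, an active pair $(L,I)$, and a half of $I$. There are at most $2z^2\nu|X|/z^4\le|X|/z$ such triples. $\square$

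### 3.3. Storing the Labels

A part of weight $w$ should be divided into about $w/r$ fragments. We cannot afford a separate hash diagram for each part. Instead, parts that need the same number of fragments share one, and we identify the part again afterwards. This second identification costs at most one vertex per fragment and gives the leading term of (1).

*Proof of Lemma 3.4.* Every weight is at most $w_0=\log(1/p_0)$. Put $K_0=9w_0/\varepsilon^2$, so that
$$w_0\le\varepsilon r\qquad\text{and}\qquad\exp\bigl(-\varepsilon^2r/(3w_0)\bigr)\le1/z. \tag{2}$$
Apply Lemma 3.5 to $X$. For each part $P$, let $k_P=\lceil w(P)/r\rceil$. Then $1\le k_P\le|P|\le z^4$.

**Construction.** The BDD has four stages. All random choices below are independent.

*Stage 1.* Run $R$. An exit without parts outputs 0. At any other exit $\alpha$, run $T$ pruned to the leaves of the parts at $\alpha$. Each of its leaves corresponds to one part $P$, and we connect it to the *dispatcher* $(\alpha,k_P)$.

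*Stage 2.* The dispatcher $(\alpha,k)$ has a random $z^9$-hash $\phi$ on $V_\alpha$ and a uniformly random map $\psi\colon\mathbb Z_{z^9}\to[k]$. It also has $k$ copies of $T$, each pruned to the leaves of the parts $P$ at $\alpha$ with $k_P=k$. It computes $\phi(x)$ and continues with copy number $\psi(\phi(x))$. The leaf of $P$ in copy $i$ is assigned the *fragment*
$$F=\{x\in P:\psi(\phi(x))=i\},$$
which may be empty. Every $x\in X\setminus X_0$ reaches the leaf of its own fragment.

*Stage 3.* Draw one random $z^9$-hash $\chi$ on $[c]$. Draw $N=\lceil z2^{(1+2\varepsilon)r}\rceil$ tables $\tau_1,\dots,\tau_N\colon\mathbb Z_{z^9}\to\{0,1\}$ whose entries independently equal 1 with probability $p$. The *library* contains, for each $m\in[N]$, a BDD of size at most $z^9c$ that computes $\tau_m(\chi(x))$. Connect the leaf of each fragment $F$ to the first library member that agrees with $f$ on $F$. If there is none, output 0.

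*Stage 4.* Apply Corollary 3.2 to the vectors of $X$ on which the BDD built so far disagrees with $f$. This ensures Item 1.

**Errors before Stage 4.** Fix a vector $x$ in a part $P$, and let $F$ be its fragment. Then $x$ is classified correctly unless one of the following events occurs.

- The hash $\phi$ is not injective on $P$. By Item 2 of Lemma 3.5, this has probability at most $z^8/z^9=1/z$.
- The hash $\phi$ is injective on $P$, but $w(F)>(1+2\varepsilon)r$. Given such a $\phi$, the other vectors of $P$ join $F$ independently with probability $1/k_P$ each. So $w(F\setminus\{x\})$ is a sum of independent variables in $[0,w_0]$ with mean at most $r$. By the Chernoff bound and (2), it exceeds $(1+\varepsilon)r$ with probability at most $1/z$. As $w(x)\le\varepsilon r$, the event has probability at most $1/z$.
- The hash $\chi$ is not injective on $P$. This has probability at most $1/z$.
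- None of these events occurs, but no library member agrees with $f$ on $F$. Given $F$ and $\chi$, the members agree independently with probability $2^{-w(F)}\ge2^{-(1+2\varepsilon)r}$. So this has probability at most $e^{-z}\le1/z$.

Including $X_0$, Stage 4 repairs at most $5|X|/z$ vectors in expectation.

**Vectors outside $X$.** Fix $u\in U\setminus X$ and the random choices of Stage 2. Either $u$ receives 0 in Stage 1, or it reaches the leaf of a fragment $F$ with $u\notin F$. In the second case, $\chi(u)\in\chi(F)$ has probability at most $z^4/z^9\le1/z$. The library member selected for $F$ depends only on the table entries at $\chi(F)$. So if $\chi(u)\notin\chi(F)$, then $u$ receives 1 with probability at most $p$. Stage 4 does not change the output on $u$. This proves Item 2.

**Size.** The components contribute at most the following numbers of vertices.

| Component | Size |
|---|---|
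| Diagram $R$ | $2\lvert X\rvert/z+2z^3c$ |
| Trees of Stage 1 | $2\lvert X\rvert/z+1$ |
| Hashes of the dispatchers | $z^4\cdot z^9\sum_\alpha\lvert V_\alpha\rvert\le z^{16}c$ |
| Trees of the dispatchers | $\sum_Pk_P\le w(X)/r+2\lvert X\rvert/z+1$ |
| Library | $2z^{10}2^{(1+2\varepsilon)r}c$ |
| Stage 4, in expectation | $2\nu c+10\nu\lvert X\rvert/z$ |

The terms proportional to $|X|$ sum to $(6+10\nu)|X|/z\le16|X|/\nu^2$. Since $z\ge8$, the remaining terms other than $w(X)/r$ sum to at most $z^{17}2^{(1+2\varepsilon)r}c$. This proves Item 3. $\square$

## 4. Lower Bounds

We now show that the leading constant in Theorem 3.3 cannot be improved. We use a standard count.

**Lemma 4.1.** *BDDs of size at most $s$ whose cuts come from a fixed set of $k\ge1$ cuts compute at most $(4k(s+2))^{s+2}$ functions.*

*Proof.* Consider a BDD with $j\le s$ reachable split vertices and one leaf per class. Describe a spanning out-tree of the split vertices as a binary tree, for which there are at most $4^j$ choices. There are $k^j$ choices for the cuts, and at most $j+2$ targets for each of the remaining $j+1$ arcs. This gives at most $(4k)^j(j+2)^{j+1}$ functions, which is also correct for $j=0$. Summing over $j$ gives the bound. $\square$

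Applied to all $c$ cuts at once, this count gives a denominator of about $\log(tc)$. To obtain $\log(t/c)$, we apply it to small blocks of features that cannot share vertices.

**Theorem 4.2.** *For every $\varepsilon>0$ there is a $K$ such that the following holds for $n\ge K$, $c\ge\log(n+1)$, and $c\log^Kn\le t\le n/2$. There is a data set with at most $n$ examples and at most $c$ binary features on which a BDD of size zero makes at most $t$ errors and*
$$\mathsf{opt}\ge(1-\varepsilon)\,\frac{nH(t/n)}{\log(t/c)} .$$

*Proof.* It suffices to obtain the factor $1-\mathcal O(\varepsilon)$ for small $\varepsilon$. Put $\Lambda=\log(t/c)$ and
$$k=\lceil\log(n+1)\rceil,\qquad b=\lfloor c/k\rfloor,\qquad n'=\lfloor n/b\rfloor,\qquad t'=\lfloor t/b\rfloor .$$
Since $c\ge k$, we have $b\ge c/(2k)$.

**Construction.** Fix $n'$ distinct nonzero vectors in $\{0,1\}^k$. Among their labelings with exactly $t'$ ones, choose one whose minimum perfect BDD has the largest size, say $s$. Create $b$ disjoint blocks of $k$ features. For each block, add a copy of this labeled set with value 0 in all other blocks. The constant 0 makes $bt'\le t$ errors.

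**Reduction to one block.** Take a perfect BDD and a block. Set all features outside the block to 0 and bypass the vertices that test them. What remains is perfect for the examples of that block. Hence at least $s$ vertices test features of each block, and $\mathsf{opt}\ge bs$.

**Bounding $s$.** Let $S=\log\binom{n'}{t'}$. Lemma 4.1 gives $(s+2)\log(4k(s+2))\ge S$. Whether or not $s+2\le S$, it follows that
$$s+2\ge S/\log(4kS).$$
We have $S\le t'k\le2k^2t/c$. For large $K$, therefore, $\log(4kS)\le\Lambda+\log(8k^3)\le(1+\varepsilon)\Lambda$.

It remains to bound $S$ from below. As $(n-t)/b\ge t/b\ge\log^Kn$, we have
$$t'\ge(1-\varepsilon)t/b\qquad\text{and}\qquad n'-t'\ge(1-\varepsilon)(n-t)/b .$$
The function $(u,v)\mapsto(u+v)H(u/(u+v))$ is increasing in both arguments and homogeneous of degree one. Together with $\log(n'+1)\le k\le\varepsilon t/b$, this gives
$$S\ge n'H(t'/n')-\log(n'+1)\ge(1-2\varepsilon)\,nH(t/n)/b .$$
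Consequently,
$$\mathsf{opt}\ge\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac{nH(t/n)}\Lambda-2b .$$
Finally, $2b\le2c\le\varepsilon t/\Lambda\le\varepsilon nH(t/n)/\Lambda$ for large $K$. $\square$

On any two-class data set with at most $n$ examples, one of the two constants makes at most $\lfloor n/2\rfloor$ errors. Theorems 3.3 and 4.2 with $t=\lfloor n/2\rfloor$ thus give the following.

**Corollary 4.3.** *Let $c\ge\log(n+1)$ and $n/c\ge(\log n)^{\omega(1)}$. The largest value of $\mathsf{opt}$ over two-class data sets with at most $n$ examples and $\kappa\le c$ is $(1+o(1))\,n/\log(n/c)$.*

For decision trees, each error may cost a constant fraction of $c$.

**Proposition 4.4 (★).** *Let $c\ge12$ and $1\le t\le2^{c/6}$. There is a data set with $c$ binary features and $n=t(c+1)$ examples, of which $t$ have class 1, such that every perfect decision tree has size at least $t(c/4-1)$.*

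For $t=c^2$ and large $c$, this data set requires trees of size $\Omega(n)$. By Theorem 3.3, it has a perfect BDD of size $\mathcal O(n^{2/3})$.

Our construction tests the same cuts repeatedly and in varying orders. Some freedom of this kind is necessary.

**Proposition 4.5 (★).** *For all large $c$ there is a data set with $c$ binary features and $n=\binom c2$ examples, any two of which differ in at most four features, such that every perfect OBDD has size $\Omega(n)$.*

By Corollary 4.3, this data set has a perfect BDD of size at most $(2+o(1))n/\log n$.

## 5. Minimum-Size BDDs on Noisy Data

A perfect BDD has to fit all label noise in its training data. Manoj & Srebro (2023) showed that shortest programs overfit only to a limited extent in this situation. Harel et al. (2024) showed the same for smallest binary threshold networks. Their argument needs a perfect model whose description is barely longer than the entropy of the noise. Theorem 3.3 and Lemma 4.1 provide this for BDDs.

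**Theorem 5.1.** *Fix $\eta\in(0,1/2)$ and $\gamma\in[0,1)$. For each $n$, let $\mathcal D_n$ be a distribution on $[D]^d\times\{0,1\}$ with $dD\le n^{\gamma+o(1)}$, and let $B_n^*$ be a BDD of size $o(n/\log n)$ with error $\eta$ under $\mathcal D_n$. Draw $n$ independent labeled examples from $\mathcal D_n$. With probability $1-o(1)$, every minimum-size perfect BDD $B$ for the sample satisfies the following.*

1. *The error of $B$ under $\mathcal D_n$ is at most $1-2^{-H(\eta)(1+\gamma)/(1-\gamma)}+o(1)$.*
2. *If $\gamma=0$ and each label is that of $B_n^*$, flipped with probability $\eta$ independently of the example, then the error of $B$ is $2\eta(1-\eta)+o(1)$.*

A perfect BDD exists unless some example is drawn with both labels. For instance, one exists with high probability if the examples are uniform on at least $3\log n$ binary features.

*Proof.* With probability $1-o(1)$, the number of errors of $B_n^*$ on the sample is within $n^{2/3}$ of $\eta n$. Suppose that this holds and that a perfect BDD exists. Apply Theorem 3.3 with $c=dD$ and $t=\lceil\eta n+n^{2/3}\rceil$. We obtain $\mathsf{opt}\le s$ for a number
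$$s=(1+o(1))\,\frac{nH(\eta)}{(1-\gamma)\log n}$$
that does not depend on the sample. There are at most $dD$ distinct nontrivial cuts of $[D]^d$. By Lemma 4.1, the BDDs of size at most $s$ compute a fixed family of at most $2^{(\rho+o(1))n}$ functions, where $\rho=H(\eta)(1+\gamma)/(1-\gamma)$.

Fix $\xi>0$. A function with error at least $1-2^{-\rho-\xi}$ fits the sample with probability at most $2^{-(\rho+\xi)n}$. A union bound over the family proves Item 1.

For Item 2 we have $\rho=H(\eta)$. Condition on the set of flipped positions, of size $\eta'n$ with $|\eta'-\eta|\le n^{-1/3}$. The examples remain independent and keep their distribution. Consider a function that disagrees with $B_n^*$ on a random example with probability $q$. It fits the sample exactly if it disagrees with $B_n^*$ at the flipped positions and nowhere else. By Pinsker's inequality, this has probability
$$q^{\eta'n}(1-q)^{(1-\eta')n}\le2^{-n\left(H(\eta')+2(q-\eta')^2\right)} .$$
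By a union bound, with probability $1-o(1)$ no function of the family with $|q-\eta|\ge\xi$ fits the sample. Hence $B$ has $q=\eta+o(1)$, and its error is $q(1-\eta)+(1-q)\eta=2\eta(1-\eta)+o(1)$. $\square$

The union bound for Item 2 needs the leading constant 1 in Theorem 3.3. With any larger constant, it would only confine the error to an interval.

## 6. Conclusion

We determined the worst-case cost of making a two-class BDD with $t\le n/2$ errors perfect, up to a factor $1+o(1)$, when $t/c$ is superpolylogarithmic in $n$ and $c\ge\log(n+1)$. This gave the largest possible size of a minimum perfect BDD in the same range and, for domains with few cuts, its test error under independent label noise. The results are asymptotic. The polylogarithmic overheads are large, and we do not claim that the construction is useful at the sizes that exact solvers currently reach.

Two questions remain open. First, when $t/c$ is at most polylogarithmic, Corollary 3.2 gives the bound $\mathcal O((c+t)\log n)$, but we do not know the exact order. In particular, does $\mathsf{opt}=o(n)$ hold whenever $\kappa=o(n)$? Second, does the limit $2\eta(1-\eta)$ persist for continuous features, where a BDD can also store information in its thresholds?

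# Appendix

## A. Additional Material for Section 4

### A.1. Proof of Proposition 4.4

*Proof.* A Hamming ball of radius $c/4$ in $\{0,1\}^c$ has at most $2^{H(1/4)c}\le2^{5c/6}$ points. We can therefore greedily choose $t$ *centers* with pairwise distance greater than $c/4\ge3$. Give each center class 1 and each of its $c$ neighbors class 0. These $t(c+1)$ examples are distinct.

In a perfect tree, the path of a center $y$ tests every feature, since otherwise some neighbor of $y$ reaches the same leaf. This settles the case $t=1$.

For $t>1$, let $v$ be the last vertex that the path of $y$ shares with the path of any other center, say $y'$. The two paths coincide up to $v$, so $y$ and $y'$ agree on all features tested before $v$. They differ in more than $c/4$ features, so at least $c/4-1$ split vertices follow $v$ on the path of $y$. These vertices lie on the path of no other center. Summing over the centers gives the bound. $\square$

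### A.2. Proof of Proposition 4.5

*Proof.* Let $e_u$ be the $u$th unit vector in $\{0,1\}^c$. The examples are the vectors $e_u+e_v$ with $u\ne v$, and their labels $\lambda(uv)$ are independent and uniform. By Chernoff and union bounds, the following two properties hold simultaneously with probability at least $1-c^2e^{-\Omega(c)}-3^ce^{-\Omega(c^2)}$.

1. For all $u\ne v$, more than $c/3$ features $x\notin\{u,v\}$ satisfy $\lambda(ux)\ne\lambda(vx)$.
2. For all disjoint $A,A'\subseteq[c]$ of size at least $c/20$, each class occurs on at least a third of the pairs between $A$ and $A'$.

Fix such a labeling and a perfect OBDD, and number the features according to its order. Let $Q_u$ be the path followed by $e_u$. For at least half of the indices $u\le c/6$, this path ends in the same class $\beta$. Let $A$ be the set of these indices, and let $A'=\{x:c/6<x\le c/3\}$. For large $c$, both sets have size at least $c/20$.

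If $u\in A$, $x\in A'$, and $\lambda(ux)\ne\beta$, then $Q_u$ tests $x$, since otherwise $e_u+e_x$ would be dirty. By Property 2, the paths $Q_u$ with $u\in A$ make at least $|A||A'|/3$ tests of features in $A'$ in total.

We claim that all these tests take place at different vertices. Suppose that $Q_u$ and $Q_v$, for distinct $u,v\in A$, share a vertex that tests a feature of $A'$. By Property 1, there is an $x>c/3$ with $\lambda(ux)\ne\lambda(vx)$. Feature $x$ is not tested before the shared vertex, so both $e_u+e_x$ and $e_v+e_x$ reach it. From there on, neither $u$ nor $v$ is tested. The two examples thus reach the same leaf, a contradiction.

Hence the OBDD has size at least $|A||A'|/3=\Omega(c^2)=\Omega(n)$. $\square$
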